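\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,stmaryrd,xspace,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\Prop}{\mathtt{Prop}}
\newcommand{\Set}{\mathtt{Set}}
\newcommand{\Type}{\mathtt{Type}}
\newcommand{\case}{\mathtt{case}}
\newcommand{\fix}{\mathtt{fix}}
\newcommand{\nat}{\mathtt{nat}}
\newcommand{\bool}{\mathtt{bool}}
\newcommand{\Eq}{\mathtt{Eq}}
\newcommand{\refl}{\mathtt{refl}}
\newcommand{\elim}{\mathsf{elim}}
\newcommand{\spl}{\mathsf{split}}
\newcommand{\inv}{\mathsf{inv}}
\newcommand{\cast}{\mathsf{cast}}
\newcommand{\p}[1]{\llbracket #1\rrbracket}
\newcommand{\tr}[1]{\overline{#1}}
\newcommand{\we}{\vdash_{*}}
\newcommand{\coq}{\textsf{Coq}\xspace}
\newcommand{\cic}{\textsf{CIC}\xspace}
\newcommand{\cicr}{$\mathsf{CIC}_{\mathsf{ref}}$\xspace}

\title{A Short Proof of Abstraction for the Refined Calculus of
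Inductive Constructions with Regular Fixpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove Keller and Lasson's abstraction theorem, including strong
elimination over small indexed families, by one induction that needs no
metatheory beyond weakening and substitution. We repair two ill-typed
clauses of their translation and use an annotated syntax. With the
reduction rules of \coq, we require fixpoints to be regular: the indices
of the recursive argument are the variables bound just before it. If
conversion unfolds fixpoints unconditionally, all guarded fixpoints are
covered.
\end{abstract}

\section{Introduction}

The \coq proof assistant~\cite{coq} rests on the Calculus of Inductive
Constructions (\cic). Keller and Lasson~\cite{short,full} refined this
calculus by giving the types of programs their own hierarchy of sorts
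$\Set_i$. In the refined calculus \cicr, the parametricity of
Reynolds~\cite{reynolds}, in the syntactic form due to Bernardy \emph{et
al.}~\cite{bjp}, can be set up so that relations between programs take
their values in $\Prop$. The main result is the \emph{abstraction
theorem}: a term $A$ of type $B$ translates to a proof $\p A$ that the
relation $\p B$ holds between $A$ and its copy $A'$.

For sorts, products and functions, this is a routine induction. The
difficulty is strong elimination, that is, case analysis into a sort
$\Type_i$. The relation $\p I$ attached to an inductive type $I$ is a
proposition, so its proofs cannot in general be analysed in this way.
The proof in~\cite{full} has three stages. The last one, strong
elimination, is shown on an example without indices, with inversion
lemmas for the arguments of constructors and a discrimination lemma for
each pair of distinct constructors. Anand and Morrisett~\cite{am} handle
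indexed families in \coq by replacing $\p I$ with a recursively defined
relation that carries equality constraints on the indices.

In this paper, we keep the inductive relation and show that, for a small
$I$ in $\Set_i$, its strong eliminator can be defined in five lines,
with the expected reduction rule. No equation between indices is needed:
one case analysis on an auxiliary predicate performs the discrimination,
the inversion and the rewriting of the goal. We use this eliminator for
every $\case$ on $I$, whatever the sort of the result. The translation
is then a function on untyped terms, and the three stages become one
induction, which uses neither confluence, subject reduction nor
normalization.

The part of the proof without inductive types is that
of~\cite{bjp,full}, and the idea of destructing both related values
comes from~\cite{full}. Our auxiliary predicates apply Monin's small
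inversions~\cite{monin,monin2}, and are close to the generalized
equalities of~\cite{am}. The need for an unfolding equation in the
translation of fixpoints, and the choice of their recursive argument,
are discussed in~\cite[App.~A.4]{am}.

The theorem cannot be kept to the letter, since the clauses printed
in~\cite{short} for $\case$ and $\fix$ can produce ill-typed terms. We
change only these two clauses, and we annotate these two constructs with
data from their typing rules. We fall short of the stated generality for
fixpoints. When they unfold only on constructors, as in \coq, we treat
the \emph{regular} ones, which suffice for all recursion on types
without indices and for the recursors of indexed families. When they
unfold unconditionally, we treat all guarded fixpoints.

\section{\cicr: the Refined Calculus of Inductive Constructions}

We fix the details that~\cite{short} leaves to~\cite{coq,full}. The
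sorts are $\Prop$, $\Set_i$ ($i\ge0$) and $\Type_i$ ($i\ge1$), with
$\Prop:\Type_1$ and $\Set_i,\Type_i:\Type_{i+1}$. If $A:r$ and $B:s$,
then $\forall x{:}A.B$ has sort $\Prop$ when $s=\Prop$. Otherwise its
sort is in the hierarchy of $s$, at the larger of the levels of $r$ and
$s$, where $\Prop$ counts as $0$. Conversion $\equiv$ is generated by
untyped $\beta\iota$-reduction. Subtyping $<:$ is the least preorder
that contains $\equiv$, $\Prop<:\Set_1$, $\Set_i<:\Set_{i+1}$ and
$\Type_i<:\Type_{i+1}$, and is preserved by $\forall x{:}C.(-)$.

The rules for variables, abstraction, application and subsumption are
the usual ones. The leaves of a derivation check the context, and the
rules that introduce or eliminate $\forall x{:}A.B$ have $A:r$ and $B:s$
among their premises. Typing is closed under weakening and well-typed
simultaneous substitution, hence under renaming, reordering and
conversion of well-formed contexts. A letter may stand for a tuple of
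terms or for a telescope, and $t:\Phi$ says that the tuple $t$
instantiates the telescope $\Phi$.

\subsubsection*{Inductive definitions}
Such a definition declares
\[
I:\forall x{:}P.\,\forall y{:}\Xi.\,r,\qquad
c_j:\forall x{:}P.\,\forall z{:}E_j.\,I\,x\,D_j
\]
for $1\le j\le k$, where $r$ is $\Prop$ or some $\Set_i$. Its premises,
in which $I$ is a variable, say that these types are well formed, that
$D_j:\Xi$, and that $\forall z{:}E_j.\,I\,x\,D_j$ has sort $r$. Up to
conversion, each type in $E_j$ must be free of $I$ or of the form
$\forall v{:}W.\,I\,K$ with $I$ absent from $W$ and $K$. Arguments of
the second kind are \emph{recursive}.

The definition is \emph{small} if every type in every $E_j$ has sort
$\Prop$ or some $\Set_i$. We call $I$ a \emph{datatype} if it is small
and $r\neq\Prop$. We call it a \emph{singleton} if $r=\Prop$, $k\le1$
and all these types have sort $\Prop$. A derivation includes the
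premises of the definitions it uses, and the judgements that witness
these properties.

\subsubsection*{Case analysis}
We group the indices with the analysed term by putting
\[
\Delta=(y{:}\Xi,\ a{:}I\,x\,y),\quad u=(y,a),\quad
\pi_j=(D_j,\ c_j\,x\,z).
\]
Thus the pattern $\pi_j$ instantiates $\Delta$. The typing rule is
\[
\frac{\begin{array}{c}
\Gamma\vdash Q:P\qquad\Gamma\vdash t:\Delta\qquad
\Gamma,u{:}\Delta\vdash T:s\\
\Gamma,z{:}E_j\vdash N_j:T[\pi_j/u]\quad(1\le j\le k)
\end{array}}
{\Gamma\vdash\case_I(t;T;N_j):T[t/u]}.
\]
Here $u$ is bound in $T$, and $z$ in each branch $N_j$. The term also
records the parameters $Q$, which we omit from the notation and silently
substitute for $x$. The last component of $t$ is the \emph{scrutinee}.
When it is $c_j\,Q_0\,K$, the term reduces to $N_j[K/z]$.

The judgement $\we$ of~\cite{short} restricts $s$ as follows. If $I$ is
a datatype or a singleton, any sort is allowed. Otherwise $s$ must be
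$\Prop$, or some $\Set_i$ provided that $r\ne\Prop$. All our judgements
obey this restriction.

\subsubsection*{Fixpoints}
We write $\fix(f:\forall\Phi.T).\lambda\Phi.N$ as
\[
F=\bigl(\fix^s_m\,f\,(w{:}\Phi):T:=N\bigr).
\]
Its recursive argument is the $m$-th variable $a$ of $\Phi$, whose type
has the form $I\,Q\,G$. We have $\Gamma\vdash F:\forall\Phi.T$ if
$\Gamma,\Phi\vdash T:s$ and $\Gamma,f{:}\forall\Phi.T,\Phi\vdash N:T$,
and $F$ is guarded.

We use the syntactic guard condition of the manual~\cite{coq}. For a set
$Z$ of variables, the \emph{$Z$-smaller} terms are:
\begin{itemize}
\item the variables in $Z$;
\item $K\,L$ and $\lambda x{:}A.K$, when $K$ is $Z$-smaller;
\item any $\case$ whose branches $N_j$ are all $Z_j$-smaller.
\end{itemize}
Here $Z_j$ adds to $Z$ the recursive variables of the $j$-th pattern if
the $\case$ is on $I$ and its scrutinee is $a$ or is $Z$-smaller.
Otherwise $Z_j=Z$. A term is \emph{$Z$-guarded} if, when $Z$ is enlarged
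in this way on entering each branch, every occurrence of $f$ has a
smaller $m$-th argument. The fixpoint $F$ is guarded if $N$ is
$\emptyset$-guarded. Being smaller and being guarded are monotone in
$Z$, and are preserved by substituting $Z$-guarded terms for variables
outside $Z\cup\{f,a\}$.

We call $F$ \emph{regular} if $\Phi=(\Phi_0,\,y{:}\Xi_0,\,a{:}I\,Q\,y)$,
where $y$ is not free in $Q$ and $\Xi_0\equiv\Xi[Q/x]$. We then identify
$\Phi$ with $(\Phi_0,\Delta)$ and list $\Gamma,\Phi_0\vdash Q:P$ among
the premises. We work in either of two settings.
\begin{itemize}
\item[(R)] As in \coq, $F\,K_1\cdots K_m$ reduces to
$(\lambda\Phi.N[F/f])\,K_1\cdots K_m$ when $K_m$ is a fully applied
constructor of $I$. The terms to be translated, including those in
conversion steps, contain only regular fixpoints.
\item[(U)] $F$ reduces to $\lambda\Phi.N[F/f]$ unconditionally, and
regularity is not required.
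\end{itemize}

Our syntax is more explicit than that of~\cite{short}: binders are
displayed, a $\case$ records the indices of its scrutinee, and a $\fix$
records $m$ and $s$. All of this is data found by type checking. We take
this syntax as the definition of the calculus and do not study its
elaboration.

\section{Parametricity}

Each variable $x$ has two fresh companions $x'$ and $x_R$, and $M'$ is
$M$ with all its variables primed. We write $\tr M$ for the triple
$M,M',\p M$, and likewise for tuples, component by component. We put
$\hat s=s$ if $s$ is some $\Type_i$, and $\hat s=\Prop$ otherwise.

\begin{dfn}[Parametricity relation]\label{def}
The translation is defined by recursion on the list of inductive
definitions, then on terms. It preserves the empty context, and
\begin{align*}
\p{\Gamma,x{:}A}&=\p\Gamma,\ x{:}A,\ x'{:}A',\ x_R{:}\p A\,x\,x'\\
\p s&=\lambda(x\,x'{:}s).\,x\to x'\to\hat s\\
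\p x&=x_R\\
\p{\forall x{:}A.B}&=\lambda(f{:}\forall x{:}A.B)(f'{:}\forall x'{:}A'.B').\\
&\qquad\forall\p{x{:}A}.\,\p B\,(f\,x)\,(f'\,x')\\
\p{\lambda x{:}A.M}&=\lambda\p{x{:}A}.\,\p M\\
\p{M\,N}&=\p M\,\tr N.
\end{align*}
The constants $I$ and $c_j$ translate to those of the definition
\begin{align*}
\p I&:\forall\p P.\,\forall\p\Xi.\,I\,x\,y\to I\,x'\,y'\to\Prop\\
\p{c_j}&:\forall\p P.\,\forall\p{E_j}.\,
\p I\,\tr x\,\tr{D_j}\,(c_j\,x\,z)\,(c_j\,x'\,z'),
\end{align*}
whose telescope is $\p\Delta$ and whose patterns are the $\tr{\pi_j}$.
With $C=\case_I(u;T;N_j)$ and $\Theta=\p T\,C\,C'$, we put
\[
\p{\case_I(t;T;N_j)}=\elim_I(\Theta;\p{N_j})\,[\tr t/\tr u].
\]
For a fixpoint $F$ as above, let $m^\circ=3m-2$ if $I$ is a datatype and
$m^\circ=3m$ otherwise. We put
\begin{align*}
\p F&=\bigl(\fix^{\hat s}_{m^\circ}\,f_R\,(\p\Phi):Y:=\cast(e,H)\bigr),\\
H&=\p N[F/f,F'/f'],\\
X&=\p T\,(N[F/f])\,(N'[F'/f']),\\
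Y&=\p T\,(F\,w)\,(F'\,w'),\\
e&=\case_{\p I}\bigl(\tr u;\ \Eq\,X\,Y;\ \refl\,(X[\tr{\pi_j}/\tr u])\bigr).
\end{align*}
The abbreviations $\cast$ and $\elim_I$ are defined next.
\end{dfn}

We declare the singleton $\Eq:\hat s\to\hat s\to\Prop$ with one
parameter and the constructor $\refl:\forall X{:}\hat s.\,\Eq\,X\,X$.
Then $\cast(e,H)$ is the $\case$ on $e:\Eq\,X\,Y$ that turns $H:X$ into
a term of type $Y$. It reduces to $H$ when $e$ is a $\refl$. In
setting~(U) we omit $e$ and read $\cast(e,H)$ as $H$.

If $I$ is not a datatype, then
$\elim_I(\Theta;H_j)=\case_{\p I}(\tr u;\Theta;H_j)$.

Suppose that $I$ is a datatype. We reorder $\p\Delta$ as
$(u{:}\Delta,\,u'{:}\Delta',\,u_R{:}\Delta_R)$, and $\p{E_j}$ in the
same way. For a type or telescope $U$ we write $U_{jl}$ for
$U[\pi_j/u,\pi'_l/u']$. For $1\le j,l\le k$, we declare an inductive
predicate with parameters $(\p P,\,z{:}E_j,\,z'{:}E'_l)$, left implicit:
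\[
S_{jl}:\forall(\Delta_R)_{jl}.\,\Prop.
\]
It has no constructor if $j\ne l$, and $S_{jj}$ has just one:
\[
d_j:\forall z_R{:}(E_j)_R.\ S_{jj}\,\p{\pi_j}.
\]
The values $z,z'$ are parameters, and smallness makes the remaining
arguments $z_R$ proofs. This is why $S_{jl}$, unlike $\p I$, will be a
singleton. We define
\begin{align*}
\spl(U;K_{jl})&=\case_I\bigl(u;U;\case_I(u';U[\pi_j/u];K_{jl})\bigr)\\
V&=\spl(\forall\Delta_R.\Prop;\,S_{jl})\,u_R\\
\inv&=\case_{\p I}(\tr u;V;d_j\,z_R)\\
L_{jl}&=\lambda u_R\,h.\,\case_{S_{jl}}((u_R,h);\Theta_{jl};H_j)\\
\elim_I(\Theta;H_j)&=\spl(\forall\Delta_R.V\to\Theta;\,L_{jl})\,u_R\,\inv.
\end{align*}
The inner $\case$ of $\spl$ has parameters $Q'$, and its $l$-th branch
binds $z'$. In $L_{jl}$ we have $u_R:(\Delta_R)_{jl}$ and
$h:S_{jl}\,u_R$. The branch $H_j$ binds $z_R$, and is present only if
$j=l$.

Up to notation, the translation of~\cite{short} is obtained by dropping
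$\cast$ and always reading $\elim_I$ as $\case_{\p I}$. Neither is
possible in setting~(R), as is known~\cite{full,am}. A type defined by
cases on $b:\bool$ would translate to a forbidden elimination of the
proof $b_R$. And for $F=(\fix\,f\,(n{:}\nat):\nat:=0)$, the body $\p0$
would need the type $\p\nat\,(F\,n)\,(F\,n')$, although $F\,n$ does not
reduce.

We need two lemmas on untyped terms. They hold in both settings.

\begin{lem}[Substitution and conversion]\label{conv}\leavevmode
\begin{enumerate}
\item $\p{M[K/x]}=\p M[\tr K/\tr x]$.
\item If $M\equiv N$ then $\p M\equiv\p N$.
\item If $A<:B$ then $\p A\,K\,L<:\p B\,K\,L$ for all $K,L$.
\end{enumerate}
\end{lem}

\begin{proof}
Each clause of Definition~\ref{def} combines subterms, their primed
copies and their translations by operations that commute with
substitution and respect $\equiv$. This gives 1) by induction on $M$,
and reduces 2) to the contraction of a redex at the root. For a
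$\beta$-redex, apply 1).

Consider a $\case$ with scrutinee $c_j\,Q_0\,K$. If $I$ is not a
datatype, its translation reduces in one step to $\p{N_j}[\tr K/\tr z]$.
If $I$ is a datatype, the $\spl$ at the head reduces to
$L_{jj}[K/z,K'/z']$ and $\inv$ reduces to $d_j\,\p K$, so we reach the
same term. By 1), this term is $\p{N_j[K/z]}$.

For a fixpoint, 1) gives $H[\p F/f_R]=\p{N[F/f]}$, which settles
setting~(U). In setting~(R), let $F\,K_1\cdots K_m$ be a redex. Both
$K_m$ and $\p{K_m}$ are applied constructors. So in
$\p F\,\tr{K_1}\cdots\tr{K_m}$ the fixpoint unfolds, $e$ reduces to a
$\refl$, and the cast disappears. What remains is
$\p{N[F/f]}[\tr K/\tr w]$, a $\beta$-reduct of the translation of the
contractum.

For 3), use induction on subtyping and 2). We have
$\p s\,K\,L\equiv K\to L\to\hat s$, and $s\mapsto\hat s$ is monotone.
For products, $\p{\forall x{:}C.A}\,K\,L$ converts to
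$\forall\p{x{:}C}.\,\p A\,(K\,x)\,(L\,x')$, and the induction hypothesis
applies.
\end{proof}

In particular, if a constructor argument $z$ has a type convertible to
$\forall v{:}W.\,I\,K$, then the type of $z_R$ is convertible to
\begin{equation}\label{pos}
\forall\p{v{:}W}.\ \p I\,\tr K\,(z\,v)\,(z'\,v').
\end{equation}
So $z_R$ is recursive whenever $z$ is.

\begin{lem}[Guard condition]\label{guard}
If $F$ is guarded, so is $\p F$.
\end{lem}

\begin{proof}
Put $K^\circ=K$ if the type $I$ on which $F$ recurses is a datatype, and
$K^\circ=\p K$ otherwise. Then $a^\circ$ is the $m^\circ$-th variable of
$\p\Phi$. We prove by induction on $K$ two claims, whose conclusions
refer to $f_R$, $m^\circ$ and $a^\circ$:
\begin{itemize}
\item[(i)] if $K$ is $Z$-smaller, then $K^\circ$ is $Z^\circ$-smaller;
\item[(ii)] if $K$ is $Z$-guarded, then $\p K$ is $Z^\circ$-guarded.
\end{itemize}

First let $K$ be a $\case$ with scrutinee $M$ and branches $N_j$. If
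$Z_j\ne Z$, it is a $\case$ on $I$. Then $\p K$ places $\p{N_j}$ within
the $j$-th branch of a $\case$ on $M^\circ$, which is $a^\circ$ or,
by~(i), is $Z^\circ$-smaller. This branch binds $z^\circ$ as a recursive
variable for each recursive $z$. So the set in force at $\p{N_j}$ always
contains $Z_j^\circ$.

Claim~(i) is trivial if $I$ is a datatype. Otherwise it is immediate for
variables, applications and abstractions. For a $\case$, it follows from
the previous paragraph, since both forms of $\elim$ are built from their
branches by application, abstraction and $\case$.

For~(ii), view an application as a head with a list of arguments. A call
$f\,K_1\cdots K_n$ becomes $f_R\,\tr{K_1}\cdots\tr{K_n}$. Its arguments
are guarded by induction, and the $m^\circ$-th is $K_m^\circ$, which is
smaller by~(i). For any other $K$, the variable $f_R$ enters $\p K$ only
through translations of subterms. These are guarded by induction, with
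the sets $Z_j^\circ$ for branches. The clauses combine them by term
formers and by substitutions for locally bound variables, which preserve
guardedness.

Finally, $f_R$ occurs in the body of $\p F$ only within $H$, which is
$\emptyset$-guarded by~(ii).
\end{proof}

\begin{thm}[Abstraction theorem]\label{main}
Assume setting \textup{(R)} (\coq's reduction, regular fixpoints in the
given derivation) or \textup{(U)} (unconditional unfolding). If
$\Gamma\we A:B$, then $\p\Gamma\we A:B$, $\p\Gamma\we A':B'$ and
\[
\p\Gamma\we\p A:\p B\,A\,A'.
\]
The conclusions use the same reduction rules, the inductive definitions
introduced above, and no axiom. Their fixpoints are guarded but need not
be regular.
\end{thm}

\begin{proof}
Once $\p\Gamma$ is well formed, the first two conclusions follow by
weakening and renaming. We prove the third by induction on the
derivation, together with two statements. The translation of a
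well-formed context is well formed. For a valid definition $I$, the
definitions $\p I$ and (for a datatype) $S_{jl}$ are valid, the $S_{jl}$
are singletons, and $\p I$ is a singleton if $I$ is.

For a premise $t:\Phi$, the induction hypothesis and Lemma~\ref{conv}
give $\tr t:\p\Phi$. For a premise $A:s$, the induction hypothesis gives
\begin{equation}\label{rel}
\p A:A\to A'\to\hat s.
\end{equation}
With the product rule and substitution, (\ref{rel}) also shows that the
types to which we convert below are well formed.

\emph{Contexts and variables.} The declaration of $x_R$ is well formed
by~(\ref{rel}), and gives $x_R$ the required type.

\emph{Sorts.} For an axiom $s:\Type_n$ and $x,x':s$, the type
$x\to x'\to\hat s$ has a sort $\Type_i$ with $i\le n$. So $\p s$ has
type $s\to s\to\Type_n$. This converts to $\p{\Type_n}\,s\,s$, which is
well formed by the same computation for $\Type_n$.

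\emph{Products.} Let $A:r$, $B:s$ and $\forall x{:}A.B:q$. We need
$\forall\p{x{:}A}.\,\p B\,(f\,x)\,(f'\,x')$ to have sort $\hat q$. Its
three domains have sorts $r,r,\hat r$, and its body has sort $\hat s$.
If $\hat s=\Prop$, then $\hat q=\Prop$ and impredicativity applies.
Otherwise $\hat s=s$ and the level of $\hat r$ is at most that of $r$,
so the sort is $q=\hat q$.

\emph{Abstraction and application.} Use the conversion
\[
\p{\forall x{:}A.B}\,M\,M'\equiv
\forall\p{x{:}A}.\,\p B\,(M\,x)\,(M'\,x').
\]
If $M=\lambda x{:}A.N$, the right side converts to
$\forall\p{x{:}A}.\,\p B\,N\,N'$, the type of $\p M$. For an application
$M\,N$, it shows that $\p M\,\tr N$ has type
$\p B[\tr N/\tr x]\,(M\,N)\,(M'\,N')$. This is the required type by
Lemma~\ref{conv}.

\emph{Subsumption.} Apply part 3) of Lemma~\ref{conv}.

\emph{Inductive definitions.} Apply the induction hypothesis to the
premises, then substitute the constant $I$ for the variables $I$ and
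$I'$. With $I_R$ in the role of $\p I$, this shows that $\p P$, $\p\Xi$
and $\p{E_j}$ are well formed and that $\tr{D_j}:\p\Xi$. The constructor
types are therefore propositions, by impredicativity. Up to conversion,
$\p I$ occurs in $\p{E_j}$ only as in~(\ref{pos}), which is positive.
Hence $\p I$ is valid and $\tr{\pi_j}:\p\Delta$. The types of $\p I$ and
$\p{c_j}$ are $\beta$-convertible to those that the theorem requires for
the constants $I$ and $c_j$.

If $I$ is small, the types of the $z_R$ are propositions by~(\ref{rel}).
So $\p I$ is a singleton if $I$ is. For a datatype,
$\tr{\pi_j}:\p\Delta$ gives $\p{\pi_j}:(\Delta_R)_{jj}$. The $S_{jl}$,
which are not recursive, are thus valid singletons.

\emph{Case analysis.} We have $\tr Q:\p P$ and $\tr t:\p\Delta$. In the
context $\p{\Gamma,u{:}\Delta}$ we have $C:T$ and $C':T'$, so
$\Theta:\hat s$ by~(\ref{rel}). The induction hypothesis,
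Lemma~\ref{conv} and $\iota$-reduction give
\begin{equation}\label{branch}
\p{N_j}:\p T[\tr{\pi_j}/\tr u]\,N_j\,N'_j\equiv\Theta[\tr{\pi_j}/\tr u].
\end{equation}
The required type is $\Theta[\tr t/\tr u]$, so it suffices to prove that
$\elim_I(\Theta;\p{N_j}):\Theta$.

If $I$ is not a datatype, this is the typing rule of $\case_{\p I}$. The
sort $\hat s$ is allowed, because either it is $\Prop$ or $\p I$ is a
singleton.

If $I$ is a datatype, it can be eliminated into any sort. Thus
$\spl(U;K_{jl}):U$ whenever $U$ is a type over $u,u'$ and
$K_{jl}:U_{jl}$ for all $j,l$. It follows that $V$ is a proposition, and
$V_{jl}\equiv S_{jl}\,u_R$ by $\iota$-reduction. In particular
$V[\tr{\pi_j}/\tr u]\equiv S_{jj}\,\p{\pi_j}$, which is the type of
$d_j\,z_R$. So $\inv:V$, by an elimination into $\Prop$. The $\case$ in
$L_{jl}$ is allowed because $S_{jl}$ is a singleton. When $j=l$, its
branch must have type
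$\Theta_{jj}[\p{\pi_j}/u_R]=\Theta[\tr{\pi_j}/\tr u]$, which
is~(\ref{branch}). Therefore
$L_{jl}:(\forall\Delta_R.V\to\Theta)_{jl}$, and
$\elim_I(\Theta;\p{N_j}):\Theta$.

\emph{Fixpoints.} By~(\ref{rel}), $X$ and $Y$ have sort $\hat s$ in
$\p{\Gamma,\Phi}$. Substitute $F,F'$ for $f,f'$ in the induction
hypothesis for $N$. Since
$\p{\forall\Phi.T}\,F\,F'\equiv\forall\p\Phi.Y$, we get
\[
\p\Gamma,\ f_R:\forall\p\Phi.Y,\ \p\Phi\we H:X.
\]
In setting~(U), $X\equiv Y$. In setting~(R), substituting $\pi_j$ for
$u$ makes $F\,w$ a redex, and likewise for $F'\,w'$. Hence
$X[\tr{\pi_j}/\tr u]\equiv Y[\tr{\pi_j}/\tr u]$ for every $j$, and
$e:\Eq\,X\,Y$ by an elimination into $\Prop$. In both settings
$\cast(e,H):Y$. By Lemma~\ref{guard} the fixpoint rule applies, and
gives $\p F:\forall\p\Phi.Y$, which converts to the required type.
\end{proof}

\section{Applications}

Free theorems in the style of Wadler~\cite{wadler} follow as usual. Here
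is one that uses both repaired clauses. For $\alpha:\Set_0$, let
$A_\alpha:\nat\to\Set_0$ be the regular fixpoint with
$A_\alpha\,0\equiv\alpha$ and
$A_\alpha\,(\mathtt S\,n)\equiv\alpha\to A_\alpha\,n$, defined by strong
elimination. Consider a closed term
\[
M:\forall(\alpha{:}\Set_0)(n{:}\nat).\ \alpha\to A_\alpha\,n
\]
typed in either setting, and a numeral $n$. By Theorem~\ref{main} and
Lemma~\ref{conv}, the term $\p M\,\alpha\,\alpha'\,R\,n\,n\,\p n$ proves
that $M\,\alpha\,n$ and $M\,\alpha'\,n$ send $R$-related arguments to
$R$-related results. Taking for $R$ the graph of $g:\alpha\to\alpha'$,
we obtain
\[
g\,(M\,\alpha\,n\,x_0\cdots x_n)=M\,\alpha'\,n\,(g\,x_0)\cdots(g\,x_n).
\]

\section{Conclusion}

Once two related values of a datatype have been destructed, what remains
of their relation is a singleton. This observation accounts for strong
elimination, and leaves one induction to prove abstraction, for regular
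fixpoints or for unconditional unfolding.

We leave open the case of irregular fixpoints under the reduction rules
of \coq. A typical one, similar to an example that we recall from Keller
and Lasson's \coq plugin, recurses on a proof $p$:
\[
F=\bigl(\fix\,f\,(\alpha{:}\Set_0)(x{:}\alpha)(p:x=x):\bool
:=\mathtt{true}\bigr).
\]
Abstraction for $F$ would prove $F\,\alpha\,x\,p=\mathtt{true}$ for
every $p$. Indeed, if $\alpha$ is related to the unit type by the total
relation, a case analysis relates $p$ to the proof by reflexivity. This
equation follows from uniqueness of identity proofs, but we do not know
whether it can be proved without an axiom.

\end{document}
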